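\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\cut}{\delta_{\square}}

\begin{document}
\title{Learning the Affinity Kernel of a Preferential Attachment Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A preferential attachment graph is considered in which the vertices have hidden labels and attachments are weighted by a symmetric affinity kernel, bounded above and away from zero. Suppose each vertex brings $m\geq 2$ edges and the kernel is balanced, so that degrees grow at the same rate for all labels. It is shown that the entire kernel can be learned from one graph, although the average degree is bounded. An algorithm that sees only the undirected graph on $T$ vertices estimates the kernel to within $O(1/\sqrt{\ln T})$ in cut distance. It needs no arrival times, no bound on the number of communities, no smoothness, and no minimum signal strength. The rate is minimax optimal, even for two communities with known arrival times. Neither the assumption $m\geq2$ nor balance can be dropped. For $m=1$, every balanced kernel generates an infinite tree whose law is absolutely continuous with respect to that of the Barab\'asi-Albert tree. For any $m$, every model with unequal growth rates has two refinements, with different numbers of communities, that are nearly indistinguishable even from the infinite graph.
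\end{abstract}

\section{Introduction}

Algorithms for community detection are often derived from a generative model, whose parameters must then be learned from the graph to be clustered. For the stochastic block model with bounded average degree this is not always possible. Below the Kesten-Stigum threshold, a graph with two symmetric communities cannot be reliably told from a graph with none, and the parameters have no consistent estimator \cite{MNS15}. General consistency results for graphon estimation, where no particular community structure is assumed, therefore require the average degree to diverge \cite{BCCG21,KV19}.

Hajek and Sankagiri \cite{HS19} studied community recovery in Jordan's extension \cite{Jordan13} of the Barab\'asi-Albert model \cite{BA99}. Their algorithms are given the model parameters and the order of arrival. They point out that the degree growth rates of the communities can be estimated, and so can the community sizes if those rates are distinct. This leaves open whether the affinities between communities can be learned. The difficulty is clearest for \emph{balanced} models, in which all growth rates equal $1/2$ and the limiting degree distribution is that of the Barab\'asi-Albert model. The symmetric community models of \cite{HS19} are balanced, as are geometric models with uniform labels on a sphere or torus.

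Our starting point is an observation in \cite{HS19}: two fixed vertices should acquire infinitely many common children if their growth rates add up to at least one. Balanced models lie on the boundary of this condition, where the number of common children grows like $\ln T$. We show that this logarithm suffices to learn every balanced kernel $\beta$ when each vertex brings $m\geq2$ edges. The main result is
\begin{equation}\label{eq:minimax}
\inf_{\hat\beta}\ \sup_{\beta\text{ balanced}}\ \E\,\cut(\hat\beta,\beta)\ \asymp\ \frac1{\sqrt{\ln T}},
\end{equation}
where $\cut$ is the cut distance and the kernels take values in a fixed interval $[1/b,b]$. This is the same order as the minimax risk for estimating an arbitrary graphon from a \emph{dense} graph on $T$ vertices \cite{KV19}, yet the graph here may have only $2T$ edges. We also show that the kernel cannot be learned if $m=1$, and that it cannot be learned in general if the growth rates are unequal.

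\paragraph{Organization of the paper}
Section \ref{sec:prelim} defines the model and gives estimates on its evolution that are uniform over balanced kernels. Section \ref{sec:alg} describes the estimator, Algorithm P. Section \ref{sec:perf} establishes \eqref{eq:minimax}, with the upper bound in Proposition \ref{prop:main} and the lower bound in Proposition \ref{prop:lower}. Section \ref{sec:imposs} treats trees and unequal growth rates, and ends with a necessary and sufficient condition for consistent estimation. Most proofs are in the appendices.

\paragraph{Related work}
Geometric preferential attachment goes back to \cite{FFV06}, and local limits of the model with finitely many labels are found in \cite{ABBP23}. For a variant of the model, Wang and Wang \cite{WW26} recover the communities of hubs without knowing arrival times or affinities. They assume a fixed number of communities whose neighbors have different degree distributions, a signal that is absent in the balanced case. Inference for other growing networks with communities is studied in \cite{BV25,WX26}.

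For graphon models of bounded average degree, Abbe, Li and Sly \cite{ALS23} estimate the part of the kernel whose eigenvalues exceed the Kesten-Stigum threshold. In degree corrected block models the threshold depends on the second moment of the vertex weights \cite{GLM18}, which suggests that it should vanish when that moment diverges. A similar divergence makes the Barab\'asi-Albert graph robust under percolation \cite{BR03}. We are not aware of an earlier consistent nonparametric estimator for preferential attachment with hidden labels.

Several of our tools are borrowed. Counting self-avoiding paths to detect communities comes from \cite{Massoulie14}; see also \cite{HopkinsSteurer17}. Proposition \ref{prop:couple} is a quantitative form of the degree coupling in \cite{HS19}. Lemma \ref{lem:root} is a special case, with an explicit constant, of a theorem of Aleksandrov and Peller \cite{AP10}.

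\section{Preliminaries and some asymptotics}\label{sec:prelim}

\subsection{Preferential attachment with an affinity kernel}

Fix $m\geq1$ and $b\geq2$, and let $\rho$ be the uniform distribution on $[0,1]$. A \emph{kernel} is a symmetric measurable function $\beta:[0,1]^2\to[1/b,b]$. A model with $r$ communities corresponds to a kernel that is constant on the blocks of a partition of $[0,1]$ into $r$ intervals. For a measure $\nu$ let $K\nu(u)=\int\beta(u,v)\nu(dv)$, and for a function $f$ let $Kf=K(f\rho)$. Write $\beta_q$ for the kernel of $K^q$.

The labels $\ell_1,\ell_2,\ldots$ are independent with law $\rho$. The graph $G_1$ is a single vertex with $m$ loops. Let $Y^a_t$ be the degree of vertex $a$ in $G_t$, let $\calF_t$ be generated by $G_t$ and $\ell_1,\ldots,\ell_t$, and set
\[
\eta_t=\frac1{2mt}\sum_{a\leq t}Y^a_t\,\delta_{\ell_a},\qquad d_t=K\eta_t .
\]
Given $\calF_t$ and $\ell_{t+1}=u$, vertex $t+1$ chooses $m$ parents independently, each equal to $a\in[t]$ with probability
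\begin{equation}\label{eq:attach}
p_a(u)=\frac{Y^a_t}{2mt}\cdot\frac{\beta(u,\ell_a)}{d_t(u)} .
\end{equation}
Let $P_\beta$ be the law of $(G_t:t\geq1)$, with the arrival order but without the labels. Thus $P_1$ is the Barab\'asi-Albert model. Estimation error is measured by the cut distance
\[
\cut(\beta,\beta')=\inf_\phi\ \sup_{S,S'\subset[0,1]}\Big|\int_{S\times S'}\big(\beta(u,v)-\beta'(\phi(u),\phi(v))\big)\,du\,dv\Big|,
\]
where $\phi$ ranges over measure preserving bijections.

For a probability measure $\nu$, let $\Phi(\nu)$ be the probability measure with density $K(1/K\nu)$ with respect to $\nu$. By \eqref{eq:attach},
\begin{equation}\label{eq:sa}
\eta_{t+1}=\eta_t+\frac1{t+1}\Big[\frac{\rho+\Phi(\eta_t)}2-\eta_t+\xi_{t+1}\Big],
\end{equation}
where the $\xi_t$ are martingale differences of total variation norm at most 2. Also, $Y^a_{t+1}-Y^a_t$ has conditional mean $\theta_{a,t}Y^a_t/t$, where $\theta_{a,t}=\frac12K(1/d_t)(\ell_a)$.

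For finitely many communities, the ode $\dot\eta=\rho+\Phi(\eta)-2\eta$ on the probability simplex has a globally asymptotically stable equilibrium $\eta^*$ \cite{Jordan13}. The \emph{growth rate} of community $v$ is $\theta^*_v=\frac12K(1/K\eta^*)(v)$, and $\sum_v\eta_v^*\theta_v^*=\frac12$.

Call $\beta$ \emph{balanced} if $K1\equiv1$. Then every $\beta_q$ takes values in $[1/b,b]$, and $K$ is a self-adjoint contraction on $L^2(\rho)$. A model with finitely many communities, scaled so that $\iint\beta=1$, is balanced if and only if its growth rates are all equal. Indeed, balance gives $\eta^*=\rho$ and $\theta^*\equiv\frac12$. Conversely, equal rates must equal $\frac12$, which forces $\eta^*=\rho$ and $K(1/K1)=1$. The Markov chain with transition density $\beta(u,v)/K1(u)$ then has both $\rho$ and $(K1)\rho$ as stationary laws, so $K1\equiv1$.

We need one moment inequality, valid for every kernel. Let $y^{(k)}=y(y+1)\cdots(y+k-1)$. For integers $k_a\geq0$ with sum $\bar k$,
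\begin{equation}\label{eq:rising}
\E\Big[\prod_{a\leq t}(Y^a_{t+1})^{(k_a)}\,\Big|\,\calF_t\Big]\leq\prod_{a\leq t}(Y^a_t)^{(k_a)}\cdot\exp\Big(\frac{\sum_ak_a\theta_{a,t}}t+\frac{C\bar k^2}{t^2}\Big).
\end{equation}
To see this, note that an edge to $a$ multiplies the product by at most $1+k_a/Y^a_t$. Given $\ell_{t+1}=u$, the mean ratio is thus at most $\exp(\sum_amp_a(u)k_a/Y^a_t)$. The exponent lies in $[0,C\bar k/t]$ and has mean $\sum_ak_a\theta_{a,t}/t$, so Hoeffding's lemma gives \eqref{eq:rising}.

Throughout, $L=\ln T$ and $T$ is large. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $m$ and $b$. The kernel is balanced except in Section \ref{sec:unequal} and Appendix \ref{app:unequal}.

\subsection{Empirical distribution of the labels of half edges}

Let $e_t=\|d_t-1\|_{L^2(\rho)}$, so that $|\theta_{a,t}-\frac12|\leq Ce_t$ for every $a$. The following proposition is proved in Appendix \ref{app:eta}.

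\begin{proposition}\label{prop:eta}
(Uniform convergence of the normalization) For each $\epsilon>0$ there are $C,c>0$, depending only on $\epsilon,m,b$, such that $\PP\{e_t>t^{-1/2+\epsilon}\}\leq C\exp(-t^c)$ for all $t$.
\end{proposition}

\subsection{Evolution of vertex degrees}

Let $W^a_t=Y^a_t/(2m\sqrt t)$, and call $w_a=W^a_T$ the \emph{weight} of $a$. Fix $z\in[T^{1/20000},2T^{1/20000}]$ and put $\omega=z^{1/100}$. Let $\zeta$ be the first time $t$ at which one of the following bounds fails for some $a\leq s\leq t$:
\begin{equation}\label{eq:good}
e_t\leq\omega t^{-1/2},\qquad W^a_t\leq\omega a^{-1/2},\qquad|W^a_t-W^a_s|\leq\omega s^{-1/4}.
\end{equation}
Following \cite{HS19}, we compare $Y^a$ with a Markov chain $\tilde Y^a$ that starts from $m$ at time $a$, and at time $t$ moves from $y$ to $y+1$ with probability $\min\{1,y/(2t)\}$. Let $\tilde w_a=\tilde Y^a_T/(2m\sqrt T)$. The next two propositions are proved in Appendix \ref{app:degree}.

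\begin{proposition}\label{prop:weights}
(Bounds on weights) Let $m\geq2$.

(a) $\PP\{\zeta\leq T\}$ tends to zero faster than any power of $T$, uniformly in $\beta$ and $z$.

(b) For $z\leq\tau\leq T$, $\ \PP\{\min_{a\leq\tau}w_a\leq\tau^{-2}\}\leq C\tau^{-1/2}$.

(c) For $m\leq a\leq T$, $\ \E\tilde w_a^2\leq C/a$ and $\PP\{1/C\leq\sqrt a\,\tilde w_a\leq C\}\geq\frac12$.
\end{proposition}

\begin{proposition}\label{prop:couple}
(Weights are nearly independent of labels) Let $S\subset[z,T]$ be a set of vertices with $x=\sum_{a\in S}a^{-1/2}\leq1$.

(a) The law of $(\ell_a,w_a)_{a\in S}$ is within total variation distance $\omega^3x+\PP\{\zeta\leq T\}$ of the law of $(\ell_a,\tilde w_a)_{a\in S}$ with all coordinates independent.

(b) If $S=\{a,a'\}$ with $a<a'$, the conditional law of $(w_a,w_{a'})$ given $\calF_{a'}$ is within $\omega^3x+\PP\{\zeta\leq T\,|\,\calF_{a'}\}$ of a product law whose second factor is the law of $\tilde w_{a'}$.
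\end{proposition}

\section{Kernel estimation based on common children}\label{sec:alg}

Two early vertices $a,a'$ have on the order of $Lw_aw_{a'}\beta_2(\ell_a,\ell_{a'})$ common children, on average. Since $w_a\approx a^{-1/2}$, the sum of $w_a^2$ over a polynomial range of arrival times is also of order $L$. So on a path that alternates between early vertices and their common children, every interior vertex contributes a factor $L$ to the expected count. Such paths of length $p$ turn the largest hubs into a sample from $\beta_p$ with average degree about $L^{p-1}$, from which $K^p$ can be estimated with error about $L^{-p/2}$. If $p$ is odd, a $p$th root recovers $K$, including the signs of its eigenvalues, with error about $L^{-1/2}$.

\paragraph*{\bf Algorithm P}
The input of Algorithm P (``P'' for ``paths'') is the undirected graph $G_T$, without labels or arrival order. It is not given $b$, and it finds $m$ by counting edges. Let $k=\lceil\ln L\rceil$ and $p=2k+1$.
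\begin{enumerate}
\item Draw $z$ uniformly from $[T^{1/20000},2T^{1/20000}]$ and let $t_1=\lceil z^{2500}\rceil$. Define the \emph{hubs}, \emph{relays} and \emph{connectors} by
\[
\calH=\{a:w_a\geq z^{-1}\},\quad\calR=\{a:z^{-200}\leq w_a\leq z^{-100}\},\quad\calC=\{a:w_a\leq t_1^{-2}\}.
\]
Let $n=|\calH|$.
\item Form a simple graph $\Gamma$ on $\calH\cup\calR$ by joining two vertices if they have a common neighbor in $\calC$.
\item A \emph{route} from hub $i$ to hub $j$ consists of an \emph{initial edge} of $G_T$ between $i$ and a relay $a_1$, followed by a path $a_1,\ldots,a_k,j$ in $\Gamma$ through distinct relays. Find the number $N_{ij}$ of such routes by depth first search. Let $A_a^i$ be the number of edges of $G_T$ between $a$ and $i$, and let $u_i=\sum_{a\in\calR}A_a^iw_a$.
\item Let $M_{ij}=N_{ij}/(u_iw_j)$, let $\bar M$ be the average entry of $M$, and set
\[
\hat P=\frac{M+M^{\sf T}}{2n\bar M},\qquad\hat B=n\hat P^{1/p},
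\]
where the real $p$th root is applied to the eigenvalues. Output the step function $\hat\beta$ with values $\hat B_{ij}$ on an $n\times n$ grid of equal squares.
\end{enumerate}
The algorithm outputs $\hat\beta\equiv1$ if a quantity is undefined, if $n>z^3$, if $\|\hat P\|>L$, or if steps 1--3 exceed a budget of $C_mT$ operations. Here and below, $\|\cdot\|$ is the operator norm when applied to a matrix. The cost is $O(T)$ operations and one eigendecomposition of order at most $z^3$.

\section{Performance scaling for Algorithm P}\label{sec:perf}

Let $B_q=(\beta_q(\ell_i,\ell_j))_{i,j\in\calH}$, and let $B=B_1$ be the matrix of true affinities between hubs.

\begin{proposition}\label{prop:main}
(Every balanced kernel can be learned) Let $m\geq2$. For every balanced kernel, Algorithm P satisfies
\[
\E\,\cut(\hat\beta,\beta)\leq\frac C{\sqrt{\ln T}} .
\]
Moreover, $\|\hat B-B\|\leq Cn/\sqrt{\ln T}$ with probability at least $1-T^{-c}$.
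\end{proposition}

The proof uses three lemmas. The first two are proved in Appendices \ref{app:hubs} and \ref{app:routes}.

\begin{lemma}\label{lem:hubs}
With probability $1-O(z^{-0.4})$, $\ cz^2\leq n\leq z^3$. If $n_0=\lceil z^{0.05}\rceil$ hubs are drawn independently and uniformly from $\calH$, the joint law of their labels is within $O(z^{-0.4})$ of $\rho^{n_0}$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:routes}
The graph can be coupled with an array $(\tilde N_{ij})$ that, given $z$ and $\calF_{t_1}$, has a fixed index set and independent Poisson entries with means $\lambda_{ij}$, so that the following holds with probability $1-O(1/z)$. Steps 1--3 finish within the budget, $N=\tilde N$, and there is a number $\Lambda\geq(cL)^{2k-1}$ such that for all $i,j\in\calH$,
\[
u_i\geq1/z,\qquad\lambda_{ij}=\big(1+O(z^{-8})\big)\,\Lambda\,u_iw_j\,\beta_p(\ell_i,\ell_j).
\]
\end{lemma}

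\begin{lemma}\label{lem:root}
For real symmetric matrices $X,X'$ and odd $p\geq3$, $\ \|X^{1/p}-X'^{1/p}\|\leq3\|X-X'\|^{1/p}$.
\end{lemma}

\begin{proof}
Let $\alpha=1/p$ and $\delta=\|X-X'\|$. With $c_\alpha=\frac2\pi\cos\frac{\pi\alpha}2$,
\[
\operatorname{sgn}(x)|x|^\alpha=c_\alpha\int_0^\infty\frac x{x^2+s^2}\,s^\alpha\,ds .
\]
The part with $s<\delta$ is a function of $x$ bounded by $\delta^\alpha$, so it contributes at most $2\delta^\alpha$ to the difference. For $s>\delta$, write $x/(x^2+s^2)=\operatorname{Re}(x+\mathrm is)^{-1}$ and use $\|(X+\mathrm is)^{-1}-(X'+\mathrm is)^{-1}\|\leq\delta/s^2$. This part contributes at most $c_\alpha\delta^\alpha/(1-\alpha)\leq\delta^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $k=\lceil\ln\ln T\rceil$, any factor of the form $(kL)^{O(k)}$ is $z^{o(1)}$.

We first compare $B_p/n$ with $(B/n)^p$. The squared Frobenius norm of $B_{q+1}/n-B_qB/n^2$ is the average over hubs $i,j,l,l'$ of
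\[
\big(\beta_q(\ell_i,\ell_l)\beta(\ell_l,\ell_j)-\beta_{q+1}(\ell_i,\ell_j)\big)\big(\beta_q(\ell_i,\ell_{l'})\beta(\ell_{l'},\ell_j)-\beta_{q+1}(\ell_i,\ell_j)\big).
\]
This bounded function has mean zero under $\rho^4$, so by Lemma \ref{lem:hubs} the squared norm has mean $O(z^{-0.4})$. In the same way, the average entry $\bar B_p$ satisfies $\E(\bar B_p-1)^2=O(z^{-0.4})$. Apply Markov's inequality and telescope over $q<p$, using $\|B/n\|\leq b$. With probability at least $1-z^{-0.1}$,
\begin{equation}\label{eq:power}
\|B_p/n-(B/n)^p\|\leq pb^pz^{-0.1}\leq L^{-k},\qquad|\bar B_p-1|\leq L^{-k}.
\end{equation}

Next let $M'_{ij}=\tilde N_{ij}\beta_p(\ell_i,\ell_j)/\lambda_{ij}$. Given $z$ and $\calF_{t_1}$, this matrix has mean $B_p$ and independent entries. By Lemmas \ref{lem:hubs} and \ref{lem:routes}, with probability $1-O(z^{-0.4})$ each entry is a Poisson variable multiplied by at most $J=Cn(cL)^{1-2k}$, and so has variance at most $bJ$. The matrix Bernstein inequality \cite{Tropp12} applies, because a Poisson variable is a limit of sums of Bernoulli variables. It bounds the conditional probability of $\|M'-B_p\|\geq x$ by $2n\exp(-x^2/(2nbJ+2Jx/3))$. Hence, with conditional probability at least $1-1/T$,
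\[
\|M'-B_p\|/n\leq C\big(\sqrt{JL/n}+JL/n\big)\leq C^kL^{1-k}.
\]
By Lemma \ref{lem:routes}, $M_{ij}/\Lambda=(1+O(z^{-8}))M'_{ij}$. The entries are nonnegative, so $\|M/\Lambda-M'\|=O(z^{-8})\|M'\|$, and the same bound holds for $M/\Lambda$ in place of $M'$. Together with \eqref{eq:power} this gives $|\bar M/\Lambda-1|\leq C^kL^{1-k}$. Since $\|B_p/n\|\leq b$, it follows that $\|\hat P\|\leq 2b$ and
\[
\|\hat P-(B/n)^p\|\leq C^kL^{1-k}.
\]
Lemma \ref{lem:root} now yields
\[
\|\hat B-B\|/n\leq CL^{-(k-1)/p}=CL^{-\frac12+\frac3{2p}}=O(L^{-1/2}),
\]
which is the second assertion. Identifying $B$ with its step function, we have $\cut(\hat\beta,B)\leq\|\hat B-B\|/n$.

It remains to compare $B$ with $\beta$. The sampling lemma \cite[Lemma 10.16]{Lovasz12} implies that, for any kernel with values in $[0,b]$, the matrix of its values at $n_0$ independent uniform points has expected cut distance $O(b/\sqrt{\ln n_0})$ from the kernel. Consider the matrix of affinities between the $n_0$ hubs drawn in Lemma \ref{lem:hubs}. It is such a sample from $B$. Up to total variation error $O(z^{-0.4})$, it is also such a sample from $\beta$. So $\E\,\cut(B,\beta)=O(L^{-1/2})$. Finally, the exceptional events have probability at most $T^{-c}$, and the loss never exceeds $L^{1/p}+b=O(1)$.
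\end{proof}

The rate cannot be improved, even for the symmetric two community model of \cite{HS19}. Write that model as $\beta^\lambda(u,v)=1+\lambda uv$, with labels uniform on $\{-1,1\}$. The following is proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
(Matching lower bound) Let $m\geq1$ and $0<\lambda\leq\frac12$. If $\lambda^2\ln T\leq c$, the $\chi^2$ divergence of the law of $G_T$ under $\beta^\lambda$ from its law under the constant kernel is at most $\exp(C\lambda^2\ln T)-1$. Consequently every estimator, even one that knows the arrival order, has risk at least $c/\sqrt{\ln T}$ for some balanced model with at most two communities.
\end{proposition}

\begin{remark}
The exponents in Algorithm P are chosen to separate the time scales in the proof, and they make it an asymptotic procedure. No claim is made about its performance on graphs of practical size.
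\end{remark}

\section{Models for which the kernel cannot be learned}\label{sec:imposs}

\subsection{Trees}

It is noted in \cite{HS19} that symmetric communities appear hard to detect when $m=1$, at least if $\eta_t$ is replaced by its limit. In the actual model, the fluctuations of $\eta_t$ can change the attachment probabilities by a relative amount $t^{-1/2}$. These changes are not square summable, so they could conceivably reveal the kernel. We show in Appendix \ref{app:tree} that they do not.

\begin{proposition}\label{prop:tree}
(Trees hide every balanced kernel) Let $m=1$. For every balanced kernel, the relative entropy of the infinite tree satisfies $D(P_\beta\|P_1)\leq C$. In particular, $P_\beta\ll P_1$.
\end{proposition}

Thus an estimator that is consistent for the constant kernel converges to the constant kernel under every balanced $\beta$.

\subsection{Unequal growth rates}\label{sec:unequal}

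If the growth rates are not all equal, one of them is below $\frac12$, so that community fails the common child condition of \cite{HS19}. The next proposition, proved in Appendix \ref{app:unequal}, shows that structure can be hidden inside it forever.

\begin{proposition}\label{prop:unequal}
(Indistinguishable refinements) Let $m\geq1$ and $\delta>0$, and consider a model with finitely many communities whose growth rates are not all equal. One of its communities can be split into two parts, giving a kernel $\beta'$, or into three parts, giving a kernel $\beta''$, without changing any growth rate or the integral of the kernel, so that
\[
\cut(\beta',\beta'')>0\qquad\text{and}\qquad d_{TV}(P_{\beta'},P_{\beta''})\leq\delta .
\]
\end{proposition}

In particular, no estimator of the number of communities is consistent for all models, even if it sees the infinite graph and the arrival order. Define the \emph{growth profile} of a model to be the law of $\theta^*_{\ell_1}$. Propositions \ref{prop:main}, \ref{prop:tree} and \ref{prop:unequal} combine as follows.

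\begin{corollary}
Fix $m$ and the growth profile of some model with finitely many communities. Consider all such models with that profile, scaled so that $\iint\beta=1$. An estimator that is consistent in cut distance for all of them exists if and only if $m\geq2$ and the profile is concentrated at $\frac12$.
\end{corollary}

\section{Conclusion}

Preferential attachment removes the Kesten-Stigum obstruction to learning a sparse balanced model. With two edges per vertex every balanced kernel can be learned, and in the worst case this is no harder than learning the single parameter of the two community model. The optimal constant in \eqref{eq:minimax} is not determined here. Proposition \ref{prop:unequal} uses communities with tied growth rates and weak interaction, and we leave open a full description of the individual unbalanced kernels that can be learned.

\appendices

\section{Proof of Proposition \ref{prop:eta}}\label{app:eta}

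We use Pinelis' inequality \cite{Pinelis94}: a martingale in a Hilbert space that starts at zero and has increments bounded by $c_j$ reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum_jc_j^2))$.

Since $\eta_t$ is atomic, we compare it with $\rho$ in a weak sense. For a signed measure $\nu$, define a Hilbert seminorm by
\[
\|\nu\|_*^2=\sum_{j\geq1}(2b)^{-2j}\int\Big(\int\prod_{i=1}^j\beta(u_i,v)\,\nu(dv)\Big)^2du_1\cdots du_j .
\]
It is at most the total variation norm. The definition and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:star}
\|K\nu\|_2\leq2b\|\nu\|_*,\qquad\|(Kg)\nu\|_*\leq2b\|g\|_2\|\nu\|_* .
\end{equation}
Writing $\Phi(\nu)-\Phi(\nu')=K(1/K\nu)\,(\nu-\nu')+K(1/K\nu-1/K\nu')\,\nu'$ shows that $\Phi$ is Lipschitz for $\|\cdot\|_*$ on probability measures.

Fix $s$, and let $(\nu_t:t\geq s)$ solve \eqref{eq:sa} without the noise term, with $\nu_s=\eta_s$. Then $(t+1)\nu_{t+1}=t\nu_t+(\rho+\Phi(\nu_t))/2$, so $\nu_{2s}\geq\rho/4$ and $D(\rho\|\nu_{2s})\leq\ln4$. Balance and two applications of Jensen's inequality give
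\[
\int\ln K(1/K\nu)\,d\rho\geq-\int\ln K\nu\,d\rho\geq0,
\]
so $D(\rho\|\Phi(\nu))\leq D(\rho\|\nu)$. By convexity, $D(\rho\|\nu_{t+1})\leq(1-\frac1{2(t+1)})D(\rho\|\nu_t)$. Pinsker's inequality then gives $\|\nu_t-\rho\|_*\leq C(s/t)^{1/4}$.

Except with probability $2e^{-c\sqrt s}$, all partial sums of $\sum_{j>s}\xi_j/j$ have seminorm at most $s^{-1/4}$. In that case Gr\"onwall's inequality gives $\|\eta_t-\nu_t\|_*\leq s^{-1/4}(t/s)^C$. Taking $s=\lceil t^{1-\gamma}\rceil$ for a small constant $\gamma$, we obtain
\begin{equation}\label{eq:crude}
\PP\{\|\eta_t-\rho\|_*>Ct^{-c}\}\leq C\exp(-t^c).
\end{equation}

To improve the exponent, let $X_t=d_t-1$ and $\psi_t=K(1/d_t)-1=-K(X_t/d_t)$. Then $\psi_t=-KX_t+K(X_t^2/d_t)$, and \eqref{eq:star} shows that $K(\psi_t\eta_t)=-K^2X_t+O(e_t\|\eta_t-\rho\|_*)$ in $L^2$. Applying $K$ to \eqref{eq:sa} yields
\[
X_{t+1}=\Big(I-\frac{I+K^2}{2(t+1)}\Big)X_t+\frac{K\xi_{t+1}+O(e_t\|\eta_t-\rho\|_*)}{t+1}.
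\]
Because $0\leq K^2\leq I$, the product of these operators from time $j$ to time $t'$ has norm at most $C\sqrt{j/t'}$. Starting at $s=\lceil t^\epsilon\rceil$, we find for $s\leq t'\leq t$ that
\[
\sqrt{t'}\,e_{t'}\leq C\sqrt s+\|Z_{t'}\|_2+C\sum_{j=s}^{t'-1}\frac{\|\eta_j-\rho\|_*}j\,\sqrt j\,e_j ,
\]
where $Z_{t'}$ is a sum of martingale differences bounded by $Cj^{-1/2}$, $j\leq t'$. By Pinelis' inequality and \eqref{eq:crude}, except with probability $C\exp(-t^c)$, all $\|Z_{t'}\|_2$ are at most $t^{\epsilon/2}$ and $\sum_{j\geq s}\|\eta_j-\rho\|_*/j\leq C$. Gr\"onwall's inequality then gives $\sqrt t\,e_t\leq Ct^{\epsilon/2}$. \qed

\section{Proofs of Propositions \ref{prop:weights} and \ref{prop:couple}}\label{app:degree}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
(a) Write $X\prec Y$ if, for each $\epsilon>0$, $\PP\{X>T^\epsilon Y\}$ decays faster than any power of $T$, uniformly in all indices. Proposition \ref{prop:eta} and the bound $e_t\leq b$ give $e_t\prec t^{-1/2}$ and $\exp(\sum_{t\leq T}e_t/t)\prec1$. For a fixed integer $q$, \eqref{eq:rising} shows that
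\[
(Y^a_t)^{(q)}\exp\Big(-\sum_{s=a}^{t-1}\Big[\frac q{2s}+\frac{Cqe_s}s+\frac{Cq^2}{s^2}\Big]\Big)
\]
is a supermartingale. Markov's inequality with $q$ large gives $W^a_t\prec a^{-1/2}$.

The increment $W^a_{t+1}-W^a_t$ has conditional mean of size $O(W^a_t(e_t/t+t^{-2}))\prec t^{-3/2}$. Its centered part is bounded by $t^{-1/2}$ and has conditional variance at most $CW^a_tt^{-3/2}\prec t^{-3/2}$. Freedman's martingale inequality gives $|W^a_t-W^a_s|\prec s^{-1/4}$. A union bound over $a,s,t$ proves (a).

(b) Let $a\leq\tau\leq t<\zeta$ and $y=Y^a_t\geq2$. The degree increases with conditional probability at least $(1-Ce_t)y/(2t)-Cy^2/t^2$, so
\[
\E\Big[\frac1{Y^a_{t+1}-1}\,\Big|\,\calF_t\Big]\leq\frac{1-\frac1{2t}+C\omega t^{-3/2}}{y-1}+\frac C{t^2}.
\]
Iterating from time $\tau$ gives $\E[(Y^a_T-1)^{-1};\zeta>T]\leq C\sqrt{\tau/T}$. Hence $\PP\{w_a\leq\tau^{-2},\zeta>T\}\leq C\tau^{-3/2}$. Now sum over $a\leq\tau$ and use (a).

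(c) One step calculations give $\E(\tilde Y^a_T)^{(2)}=m(m+1)T/a$ and $\E(\tilde Y^a_T-1)^{-1}=\frac1{m-1}\prod_{t=a}^{T-1}(1-\frac1{2t})\leq\sqrt{a/T}$. Apply Markov's inequality to each.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:couple}]
We couple one step at a time, as in \cite{HS19}. The total variation distance between an adapted process and a target Markov process is at most $\PP\{\zeta\leq T\}$ plus the expected sum, over $t<\min\{\zeta,T\}$, of the distances between the conditional law of the next step given $\calF_t$ and the target transition law.

Let $q_t=\sum_{a\in S,a\leq t}Y^a_t/t$. Compare the degree increments of these vertices with independent increments of the chains $\tilde Y^a$, started from the same states. The means differ by at most $Cq_te_t$ in total. Under both laws, the sum of the increments has second factorial moment at most $Cq_t^2$. So the distance between the two laws is at most
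\begin{equation}\label{eq:onestep}
Cq_t(e_t+q_t).
\end{equation}
For $t<\zeta$ we have $q_t\leq C\omega xt^{-1/2}$, so these errors sum to at most $C\omega^2xL$. Starting the coupling at time $a'$ proves (b). For (a), we also record $\ell_{t+1}$ when $t+1\in S$. This label has law $\rho$, and under both laws the increments vanish with probability $1-O(q_t)$. Such a step therefore costs $O(q_t)$, and these steps together cost $O(\omega x^2)$.
\end{proof}

\section{Proof of Lemma \ref{lem:hubs}}\label{app:hubs}

Fix $z$. If $\zeta>T$, all hubs arrive by time $\omega^2z^2=z^{2.02}$, so $n\leq z^3$. Mark each vertex independently with probability $z^{-1.9}$. With probability $1-O(z^{-0.4})$, there is no marked vertex up to time $z^{1.5}$ and there are at most $2z^{0.12}$ up to time $z^{2.02}$. Apply Proposition \ref{prop:couple}(a) to the latter vertices, with $x\leq2z^{-0.63}$. At total cost $O(z^{-0.4})$, we may suppose the marked hubs arise as follows. Each $a\in(z^{1.5},z^{2.02}]$ independently receives a mark or not, a weight $\tilde w_a$, and a label with law $\rho$.

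By Proposition \ref{prop:weights}(c), the number of marked hubs then has mean at least $c_1z^{0.1}$ for a constant $c_1>0$. By the Chernoff bound it is at least $c_1z^{0.1}/2$, except with negligible probability. On the other hand, given any graph with $n<c_1z^2/4$, Markov's inequality says that this happens with probability at most $\frac12$. So $\PP\{n<c_1z^2/4\}=O(z^{-0.4})$.

Choose $n_0$ distinct marked hubs at random. In the independent experiment their labels have law $\rho^{n_0}$. In the actual model, given the labeled graph and that enough hubs are marked, they are a uniform sample without replacement from $\calH$. Sampling with replacement changes the law by at most $n_0^2/n$. \qed

\section{Proof of Lemma \ref{lem:routes}}\label{app:routes}

Let $I=(z^{50},z^{401}]$. By Proposition \ref{prop:weights}, with probability $1-O(1/z)$,
\begin{equation}\label{eq:windows}
\zeta>T,\qquad\calH\subset[1,z^3],\qquad\calR\subset I,\qquad\calC\subset(t_1,T].
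\end{equation}

\subsection{Labels of the relays}

Let $\sigma=\sum_{a\in\calR}w_a^2$. We claim that with probability $1-O(1/z)$, for all $i\in\calH$,
\begin{gather}
cL\leq\sigma\leq CL,\qquad 1/z\leq u_i\leq z,\label{eq:mass}\\
\Big\|\sum_{a\in\calR}w_a^2(\delta_{\ell_a}-\rho)\Big\|_*\leq z^{-10},\qquad
\Big\|\sum_{a\in\calR}A_a^iw_a\big(\delta_{\ell_a}-\beta(\ell_i,\cdot)\rho\big)\Big\|_*\leq z^{-10},\label{eq:labels}
\end{gather}
and at most $z^5$ relays have more than one edge to $\calH$. The last statement follows from Markov's inequality, since the expected number of vertices arriving by time $\min\{\zeta,T\}$ with two edges into $[1,z^3]$ is at most $C\omega^2z^3L$.

For $a\in I$ and $j\in\{1,2\}$, let $g_a(w)=w^j$ if $z^{-200}\leq w\leq\min\{z^{-100},\omega a^{-1/2}\}$, and let $g_a(w)=0$ otherwise. Then $g_a\leq\gamma_a:=(\omega a^{-1/2})^j\leq\omega z^{-25}$. Let $\bar g_a=\E g_a(\tilde w_a)$. On the event \eqref{eq:windows}, each of the four sums in \eqref{eq:mass} and \eqref{eq:labels} equals $\sum_{a\in I}c_ag_a(w_a)$, where $c_a$ is bounded and $\calF_a$-measurable:
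\[
j=2,\ \ c_a\in\{1,\ \delta_{\ell_a}-\rho\};\qquad\qquad j=1,\ \ c_a\in\{A^i_a,\ A^i_a(\delta_{\ell_a}-\beta(\ell_i,\cdot)\rho)\}.
\]
Here $i\leq z^3$ is fixed. Write $|\cdot|$ for the absolute value or for $\|\cdot\|_*$, as appropriate. If $\zeta>T$ then $\sum_a\gamma_a|c_a|\leq C\omega^2L$. For $j=1$ this follows by summation by parts from $A_a^i=Y^i_a-Y^i_{a-1}$ and $Y^i_a\leq2m\omega\sqrt a$.

Expand the second moment of $\sum_ac_a(g_a(w_a)-\bar g_a)$. For a cross term with $a<a'$, condition on $\calF_{a'}$ and apply Proposition \ref{prop:couple}(b) with $x\leq2z^{-25}$; the term vanishes under the product law. Also, $\sum_a\bar g_a(c_a-\E[c_a|\calF_{a-1}])$ is a sum of martingale differences. Therefore
\begin{align*}
\E\Big|\sum_{a\in I}\big(c_ag_a(w_a)-\bar g_a\E[c_a|\calF_{a-1}]\big)\Big|^2
&\leq C\,\E\sum_a\gamma_a^2|c_a|^2+C\omega^3z^{-25}\,\E\Big(\sum_a\gamma_a|c_a|\Big)^2+CT^2\PP\{\zeta\leq T\}\\
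&\leq z^{-24}.
\end{align*}
By Chebyshev's inequality and a union bound over $i$, with probability $1-O(1/z)$ every one of the sums is within $z^{-10}/2$ of $\sum_a\bar g_a\E[c_a|\calF_{a-1}]$. We evaluate this last sum in the four cases, on the event \eqref{eq:windows}.
\begin{itemize}
\item For $c_a=1$ it lies between $cL$ and $CL$. Indeed, Proposition \ref{prop:weights}(c) gives $\bar g_a\leq Ca^{-j/2}$ on $I$, and $\bar g_a\geq ca^{-j/2}$ on $[z^{201},z^{399}]$.
\item For $c_a=\delta_{\ell_a}-\rho$ it is zero.
\item For $c_a=A^i_a$ and $i\in\calH$, the conditional mean is at least $cW^i_{a-1}a^{-1/2}$, and $W^i_{a-1}\geq1/(2z)$ by \eqref{eq:good}. So the sum is at least $cL/z$. The upper bound $u_i\leq C\omega^2L$ was noted above.
\item In the fourth case, \eqref{eq:attach} shows that the conditional mean would vanish if $d_{a-1}\equiv1$, and that its seminorm is at most $Ce_{a-1}Y^i_{a-1}/a$. So the sum has seminorm at most $C\omega^3z^{-25}$.
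\end{itemize}
This proves the claim.

Now let $w'_a=W^a_{t_1}$ for $a\leq t_1$. Define $\calH'$ and $\calR'$ using $w'$ in place of $w$, and let $V=\calH'\cup\calR'$. If $\zeta>T$, then $V\subset[1,z^{401}]$ and $|W^a_t-w'_a|\leq z^{-624}$ for $t_1\leq t\leq T$. Since $z$ is drawn independently of the graph, a given $w_a$ is within a factor $1\pm z^{-423}$ of one of the thresholds $z^{-1},z^{-100},z^{-200}$ with probability $O(z^{-423})$. Hence $\calH'=\calH$ and $\calR'=\calR$ with probability $1-O(z^{-22})$. This is the only use of the randomness of $z$.

Replacing $w$ by $w'$ changes the sums above by $O(z^{-200})$. So, with probability $1-O(1/z)$, the claim also holds for the primed quantities, up to factors of 2. These quantities are determined by $z$ and $\calF_{t_1}$, on which we condition from now on.

\subsection{The graph $\Gamma$ has nearly independent edges}

Call a vertex $s>t_1$ \emph{tagged} if it has at least two distinct parents in $V$, and let its tag be the set of those parents. For $t_1\leq t<\zeta$, let $q^V_t=\sum_{a\in V}Y^a_t/t$, so that $(q^V_t)^2\leq z^{402}/t$. By \eqref{eq:attach}, vertex $t+1$ has tag $\{a,a'\}$ with conditional probability
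\[
\frac{m(m-1)}tW^a_tW^{a'}_t\beta_2(\ell_a,\ell_{a'})\big(1+O(e_t+q^V_t)\big)=\big(1+O(z^{-424})\big)\pi_t(a,a'),
\]
where $\pi_t(a,a')=m(m-1)w'_aw'_{a'}\beta_2(\ell_a,\ell_{a'})/t$. It has a larger tag with probability $O((q_t^V)^3)$. The total mass of $\pi_t$ is $O(z^{402}/t)$.

Couple the tags and the degrees of the tagged vertices, one step at a time, to the following target. The tags are independent, vertex $t+1$ having tag $\{a,a'\}$ with probability $\pi_t(a,a')$ and no tag otherwise. The degree of each tagged vertex $s$ follows an independent chain $\tilde Y^s$. Stop the coupling at time $\zeta$ or when more than $z^{404}$ vertices are tagged. The second event occurs first with probability $O(1/z)$. There are three further sources of error.
\begin{itemize}
\item The laws of the tags contribute $O(z^{-22}L)$ in total.
\item The tagged vertices have $x\leq z^{404}t_1^{-1/2}$, so by \eqref{eq:onestep} their degree increments contribute $O(z^{-800})$.
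\item The new tag and the degree increments are dependent. If two variables each have a null value, the distance from their joint law to the product of its marginals is at most twice the sum of the probabilities, under those two laws, that both are non-null. Here this is $O((q_t^V)^2q_t)$, with $q_t$ defined from the tagged vertices. These terms sum to $O(z^{-800})$.
\end{itemize}

In the target process, each $s>t_1$ is independently a connector with tag $\{a,a'\}$ with probability $\pi_{s-1}(a,a')\PP\{\tilde w_s\leq t_1^{-2}\}$. Replacing each of these trials by a Poisson process with the same intensity costs at most $\sum_{s>t_1}O(z^{804}/s^2)=O(1/z)$. In view of \eqref{eq:windows}, with total failure probability $O(1/z)$, we may take $\Gamma$ to have independent edges with probabilities
\begin{equation}\label{eq:edge}
1-\exp\big(-\kappa w'_aw'_{a'}\beta_2(\ell_a,\ell_{a'})\big),\qquad\kappa=m(m-1)\sum_{s=t_1+1}^T\frac{\PP\{\tilde w_s\leq t_1^{-2}\}}{s-1}.
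\end{equation}
Since $T\geq t_1^7$, Proposition \ref{prop:weights}(c) gives $cL\leq\kappa\leq CL$. If one endpoint is a relay, the exponent in \eqref{eq:edge} has size at most $z^{-99}$.

\subsection{Counting routes}

We now work in the graph \eqref{eq:edge} and drop the primes. The initial edges are fixed by the conditioning. For a potential route $\gamma$, let $I_\gamma$ indicate that it is present. Write $\gamma\sim\gamma'$ if the two routes share a relay. Then $I_\gamma$ is independent of $(I_{\gamma'}:\gamma'\not\sim\gamma)$. By \cite[Theorem 2]{AGG89}, the family $(I_\gamma)$ is within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means, where
\[
b_1=\sum_{\gamma\sim\gamma'}\E I_\gamma\,\E I_{\gamma'},\qquad b_2=\sum_{\gamma\sim\gamma',\,\gamma\neq\gamma'}\E[I_\gamma I_{\gamma'}].
\]

To bound $b_2$, group the pairs by their pattern of coincidences. There are $k^{O(k)}$ patterns. A pair is present with probability at most $(b\kappa)^{2k}\prod_aw_a^{d(a)}$, where $d(a)$ is the number of edges of $\Gamma$ at $a$ in the union of the routes. Sum separately over the identity of each vertex, together with its initial edges. By the claim above, a relay contributes at most
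\[
\sigma z^{-100(d(a)-2)},\qquad Cz^4z^{-100(d(a)-1)},\qquad\text{or}\qquad Cz^5z^{-100d(a)},
\]
according as it meets 0, 1 or 2 initial edges. Each of the at most two terminal hubs contributes at most $z^2$. Every relay meets at least two edges of the union, counting initial edges. Some relay meets at least three: otherwise the routes would use the same two edges at every shared relay, and following these edges would give $\gamma=\gamma'$. Hence $b_2\leq(kL)^{O(k)}z^{12-100}\leq z^{-80}$.

The same count, with edges taken with multiplicity, gives $b_1\leq z^{-80}$. A shared relay then meets four edges, and if both routes start at it, its contribution is at most $mz^{-100}\sum_iu_i$. Summing over the routes from $i$ to $j$ produces the independent Poisson variables $\tilde N_{ij}$.

With $a_{k+1}=j$, their means are
\[
\lambda_{ij}=\big(1+O(kz^{-99})\big)\kappa^kw_j\sum_{a_1,\ldots,a_k}A^i_{a_1}w_{a_1}\prod_{l=2}^kw_{a_l}^2\prod_{l=1}^k\beta_2(\ell_{a_l},\ell_{a_{l+1}}),
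\]
where the sum is over distinct relays. Allowing repetitions adds at most $k^2b^kz^{-200}u_i\sigma^{k-2}$ to the sum, which is negligible. For $q\geq2$, $\beta_q(\cdot,v)=Kg$ with $\|g\|_2\leq b$. Thus \eqref{eq:star}, \eqref{eq:mass} and \eqref{eq:labels} give, uniformly in $v$ and $q\geq2$,
\begin{align*}
\sum_{a\in\calR}A^i_aw_a\,\beta_2(\ell_a,v)&=\big(1+O(z^{-9})\big)u_i\,\beta_3(\ell_i,v),\\
\sum_{a\in\calR}w_a^2\,\beta_q(\ell_i,\ell_a)\beta_2(\ell_a,v)&=\big(1+O(z^{-9})\big)\sigma\,\beta_{q+2}(\ell_i,v).
\end{align*}
Sum over $a_1,\ldots,a_k$ in turn. All terms are nonnegative, so the relative errors multiply. This gives the formula in the lemma with $\Lambda=\kappa^k\sigma^{k-1}\geq(cL)^{2k-1}$. The change from primed to unprimed weights is absorbed by the factor $1+O(z^{-8})$.

Finally, the same summation bounds the expected number of initial segments of routes by $z^{410}$. With probability $1-O(1/z)$ there are at most $z^{411}$ of them, and the search takes $o(T)$ operations. On the event \eqref{eq:windows}, a connector has at most $m$ neighbors in $\calH\cup\calR$, so $\Gamma$ is built in $O(T)$ operations. \qed

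\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let the graph have law $P_1$, and give its vertices two independent uniform labelings $\ell,\ell'$ with values $\pm1$. Define
\[
\chi_a=(\ell_a,\ell'_a,\ell_a\ell'_a),\qquad S_t=\sum_{a\leq t}Y^a_t\chi_a,\qquad x=(x_1,x_2,x_3)=\frac{S_t}{2mt}.
\]
By \eqref{eq:attach}, the second moment of the likelihood ratio of $G_T$ is $\E\prod_{t<T}R_t$, where, with $(u,u')=(\ell_{t+1},\ell'_{t+1})$,
\[
R_t=\prod_{\text{edges }t+1\to a}\frac{(1+\lambda u\ell_a)(1+\lambda u'\ell'_a)}{(1+\lambda ux_1)(1+\lambda u'x_2)} .
\]
Let $\E_t$ denote expectation given the graph and both labelings up to time $t$. Averaging first over the parents gives
\[
\E_tR_t=\E_{u,u'}\Big(1+\frac{\lambda^2uu'(x_3-x_1x_2)}{(1+\lambda ux_1)(1+\lambda u'x_2)}\Big)^m\leq1+C\lambda^4|x|^2,
\]
where the linear term is bounded using $\E_u[u/(1+\lambda ux_1)]=O(\lambda|x_1|)$.

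Let $\Delta=S_{t+1}-S_t$ and $f(\lambda,x)=\E_t[R_t\Delta]/\E_tR_t$. The law of $\chi_a$ for a parent $a$ is affine in $x$, so $f$ is smooth on its compact convex domain. Clearly $f(0,x)=mx$, and $f(\lambda,0)=0$ by symmetry under a sign change of either labeling. The derivative of $R_t$ at $\lambda=0$ is $\sum_{t+1\to a}[u(\ell_a-x_1)+u'(\ell'_a-x_2)]$. It has mean zero given $(u,u')$, and also given the parents. Since $\Delta$ is a function of $(u,u')$ plus a function of the parents, $\partial_\lambda f(0,x)=0$. Taylor's theorem gives $f(\lambda,x)=mx+O(\lambda^2|x|)$.

Let $y_t=|S_t|^2/t$. Apply Hoeffding's lemma to $S_t\cdot\Delta$ under the law tilted by $R_t$, and note that $(|S_t|^2+2S_t\cdot mx)/(t+1)=y_t$. For $0\leq\alpha\leq1$ this gives
\[
\E_t\big[R_te^{\alpha y_{t+1}}\big]\leq\exp\Big(\Big[\alpha+\frac{C_1(\lambda^2+\alpha)^2}t\Big]y_t+\frac{C_1\alpha}t\Big).
\]
Put $\alpha_t=4C_1\lambda^4\sum_{s=t}^{T-1}1/s$. If $\lambda^2L$ is small, then $\alpha_t\leq\lambda^2$ and $\alpha_{t+1}+C_1(\lambda^2+\alpha_{t+1})^2/t\leq\alpha_t$. Backward induction from $\alpha_T=0$ gives
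\[
\E\prod_{t<T}R_t\leq\exp\big(\alpha_1y_1+C_1\lambda^2(1+L)\big)\leq\exp(C\lambda^2L).
\]
This is the bound on the $\chi^2$ divergence. For $\lambda=c/\sqrt L$ with $c$ small, the two laws of $G_T$ are therefore within total variation distance $\frac12$. As $\cut(\beta^\lambda,1)=\lambda/4$, every estimator has risk at least $\lambda/16$ under one of them. \qed

\section{Proof of Proposition \ref{prop:tree}}\label{app:tree}

Let $\pi_a=Y^a_t/(2t)$ and $g_a=\E[2\theta_{a,t}-1\,|\,G_t]$. Given only $G_t$, the next vertex attaches to $a$ with probability $\pi_a(1+g_a)$, whereas under $P_1$ the probability is $\pi_a$. In particular, $\sum_a\pi_ag_a=0$. By the chain rule for relative entropy, it suffices to bound $\sum_t\E\sum_a\pi_ag_a^2$.

Let $\bar e_t=\E[e_t|G_t]$, so that $|g_a|\leq C\bar e_t$. Define the bounded random element $Z=\sum_a\pi_a(g_a/\bar e_t)\beta(\cdot,\ell_a)$ of $L^2(\rho)$, with $Z=0$ if $\bar e_t=0$. Since $2\theta_{a,t}-1=\langle1/d_t-1,\beta(\cdot,\ell_a)\rangle$, H\"older's inequality and Proposition \ref{prop:eta} give, for each $\epsilon>0$,
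\begin{equation}\label{eq:chi}
\E\sum_a\pi_ag_a^2=\E\big[\bar e_t\langle1/d_t-1,Z\rangle\big]\leq C_\epsilon t^{-1+\epsilon}\big(\E\|Z\|_2^2\big)^{1/2}.
\end{equation}
It remains to show that $\E\|Z\|_2^2$ decays polynomially.

Let $\mathbb Q$ be the law under which the tree has law $P_1$, $\ell_1$ has law $\rho$, and a child of $a$ draws its label from $\beta(\ell_a,\cdot)\rho$. On $\calF_t$ we have $d\PP/d\mathbb Q=\prod_{s<t}1/d_s(\ell_{s+1})$. Because $\int d_s\,d\rho=1$, the relative entropy of $\PP$ from $\mathbb Q$ on $\calF_t$ is
\[
D_t=-\sum_{s<t}\E\int\ln d_s\,d\rho\leq C\sum_{s<t}\E e_s^2\leq C_\epsilon t^\epsilon .
\]

Let $\gamma=1-1/b$. Since $\beta\geq1/b$, we have $|\beta_{j+1}-1|\leq b\gamma^j$. Define
\[
U_a=\sum_{a'}\gamma^{\operatorname{dist}(a,a')}Y^{a'}_t,\qquad V_t=\sum_{a\leq t}U_a^2,
\]
where $a'$ ranges over $a$ and its descendants in $G_t$. Under $\mathbb Q$, given $G_t$, the variable $Z$ has mean zero. Reveal the labels in order of arrival. Revealing $\ell_a$ affects only the terms of $a$ and its descendants, and changes the conditional mean of $Z$ by at most $CU_a/t$. Pinelis' inequality gives $\E_{\mathbb Q}\exp(ct^2\|Z\|_2^2/V_t)\leq2$. The variational formula for relative entropy then gives $\E[t^2\|Z\|_2^2/V_t]\leq C(D_t+1)$. As $Z$ is bounded, the Cauchy-Schwarz inequality yields
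\begin{equation}\label{eq:Z}
\E\|Z\|_2^2\leq C\,\E\|Z\|_2\leq C\big((D_t+1)\,\E V_t/t^2\big)^{1/2}.
\end{equation}

When a vertex attaches to $a'$, the variable $U_a$ increases by $(1+\gamma)\gamma^{\operatorname{dist}(a,a')}$ for $a=a'$ and for each ancestor $a$ of $a'$. The squares of these increments have a bounded sum, and the new vertex has $U=1$. Hence
\[
\E[V_{t+1}|\calF_t]\leq\Big(1+\frac{(1+\gamma)(1+Ce_t)}t\Big)V_t+C .
\]
Since $V_t\leq Ct^2$, Proposition \ref{prop:eta} gives $\E[e_tV_t]\leq t^{-1/4}\E V_t+C$. It follows that $\E V_t\leq Ct^{1+\gamma}=Ct^{2-1/b}$. By \eqref{eq:Z}, the right side of \eqref{eq:chi} is at most $C_\epsilon t^{-1+2\epsilon-1/(4b)}$, which is summable for small $\epsilon$. \qed

\section{Proof of Proposition \ref{prop:unequal}}\label{app:unequal}

In this appendix constants may depend on the given model and on $\delta$, but not on the small parameter $\epsilon$. Since $\sum_v\eta^*_v\theta^*_v=\frac12$, there are a community $v$ and a number $\gamma$ with $\theta^*_v<\gamma<\frac12$. Let $c_a$ be the original community of vertex $a$. Give each vertex of community $v$ an independent variable $x_a$, and put $x_a=0$ for all other vertices. Let the affinity between $a$ and $a'$ be
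\[
\beta_{c_ac_{a'}}(1+\epsilon x_ax_{a'}).
\]
For $\beta'$, let $x_a$ be uniform on $\{\pm1/\sqrt2\}$. For $\beta''$, let it equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Both laws are symmetric with variance $\frac12$.

Because $x_a$ has mean zero, splitting $\eta^*_v$ according to the law of $x_a$ gives the equilibrium of the refined model. The growth rates and the integral of the kernel are unchanged. The fourth moments of the two laws differ, so $\iint(\beta')^4\neq\iint(\beta'')^4$. Kernels at cut distance zero have the same distribution of values \cite{Lovasz12}, so $\cut(\beta',\beta'')>0$.

\subsection{Reduction to a graph of tests}

Generate each edge of a new vertex $s$ by rejection sampling. Propose a parent $a$ with probability proportional to $Y^a_{s-1}\beta_{c_sc_a}$. With probability $(1-\epsilon)/(1+\epsilon)$, accept it outright. Otherwise \emph{test} it, accepting with probability $(1+x_sx_a)/2$. Repeat until a proposal is accepted. The acceptance probability is proportional to $1+\epsilon x_sx_a$, so this produces the refined model.

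Let the \emph{record} consist of the communities $c_a$ and all proposals, with an indication of which were tested and which were accepted. It determines the graph. Let $\Theta$ be the multigraph with one edge for each test between two vertices of community $v$. The probability of a given record up to time $T$ is a factor common to both models, multiplied by
\[
\E\prod_{\{s,a\}\in\Theta}(1\pm x_sx_a),
\]
with signs given by the outcomes of the tests. Expand the product over subgraphs of $\Theta$. A subgraph with a vertex of odd degree contributes zero. A subgraph with all degrees in $\{0,2\}$ contributes the same amount in both models. Every other subgraph has a component with more edges than vertices. Such a component contains one of three configurations: two cycles sharing one vertex, two disjoint cycles joined by a path, or three internally disjoint paths with the same endpoints. Hence $d_{TV}(P_{\beta'},P_{\beta''})$ is at most the probability, under $\beta'$, that $\Theta$ ever contains one of these configurations.

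\subsection{Probability of a configuration}

Let $\mathcal E$ be the event that $\theta_{a,t}\leq\gamma$ for all $t\geq t_0$ and all $a\leq t$ in community $v$. We can choose $t_0$ so that $\PP(\mathcal E)\geq1-\delta/2$ for all small $\epsilon$. Indeed, the fractions of half edges in the original communities obey \eqref{eq:sa} for the original model, with an extra term $O(\epsilon)$ in the bracket. By compactness, all trajectories of the ode lie in a prescribed neighborhood of $\eta^*$ after a common time $\tau$. Apply the Azuma and Gr\"onwall inequalities on $[te^{-2\tau},t]$. They place the fractions at time $t$ within $C(\epsilon+t^{-1/4})$ of such a trajectory, except with probability $Ce^{-c\sqrt t}$. This is summable, and $\theta_{a,t}$ is within $O(\epsilon)$ of a continuous function of the fractions.

Let $F$ be a fixed loopless multigraph on positive integers, with $|F|$ edges and all degrees between 1 and 4. We claim that
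\begin{equation}\label{eq:subgraph}
\PP(\{F\subset\Theta\}\cap\mathcal E)\leq\prod_{\{s,a\}\in F}C\epsilon\,\varphi(s,a),\qquad\varphi(s,a)=\max\{s,a\}^{\gamma-1}\min\{s,a\}^{-\gamma}.
\end{equation}
For $a\leq t$, let $k_a(t)$ count the edges of $F$ from $a$ to vertices after $t$. Their sum $\bar k_t$ is at most $\min\{4t,|F|\}$. Define $\Pi_t=\prod_{a\leq t}(Y^a_t)^{(k_a(t))}$ if the vertices of $F$ in $[t]$ belong to community $v$, the edges of $F$ within $[t]$ are in $\Theta$, and $\mathcal E$ has not been violated before time $t$. Otherwise let $\Pi_t=0$. Enlarge $\calF_t$ to include the record up to time $t$.

If $t+1$ is not a vertex of $F$, then \eqref{eq:rising} gives
\[
\E[\Pi_{t+1}|\calF_t]\leq\Pi_t\exp\big(\gamma\bar k_t/t+C\bar k_t^2/t^2\big),
\]
where $C$ is enlarged to cover $t<t_0$.

Suppose instead that $t+1$ is a vertex of $F$ with $j$ edges to earlier vertices. Its tests all occur before its $m$th untested proposal. The number of tested proposals before that point is negative binomial, independent of the proposed vertices, and has $j$th factorial moment $O(\epsilon^j)$. So the required tests occur with probability at most $C\prod(\epsilon Y^a_t/t)$, with one factor for each of the $j$ edges. The $m$ new edges multiply the remaining product by at most $5^m$, and the new vertex contributes at most $m^{(4)}$. Since $y\cdot y^{(k-1)}\leq y^{(k)}$, we obtain $\E[\Pi_{t+1}|\calF_t]\leq C(\epsilon/t)^j\Pi_t$.

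Multiply these bounds over $t$. We have $\sum_t\bar k_t^2/t^2\leq C|F|$, and an edge $\{s,a\}$ with $s>a$ contributes at most $1+\ln(s/a)$ to $\sum_t\bar k_t/t$. This proves \eqref{eq:subgraph}.

We finish with a path count of the kind used for preferential attachment in \cite{DMM12}. Because $\gamma<\frac12$,
\[
\varphi(a,a')\leq(aa')^{-1/2},\qquad\sum_s\varphi(a,s)s^{-1/2}\leq Ca^{-1/2}.
\]
So the products in \eqref{eq:subgraph}, summed over all paths of length $j$ from $a$ to $a'$, total at most $(C\epsilon)^j(aa')^{-1/2}$. This includes the case $a=a'$. For small $\epsilon$, the sum over $j\geq1$ is at most $C\epsilon(aa')^{-1/2}$. The expected number of configurations on $\mathcal E$ is therefore at most
\[
C\epsilon^2\sum_aa^{-2}+C\epsilon^3\sum_{a,a'}(aa')^{-3/2}=O(\epsilon^2),
\]
which is below $\delta/2$ for small $\epsilon$. \qed

\end{document}
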